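# THE COST OF COVERING A MULTIPARAMETER GIBBS FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample can be reweighted to every member of a family of distributions, at a price measured by the largest importance weight. We find the worst-case order of this price, under the best sampling distribution, for the full exponential family generated by a fixed number $k\ge2$ of integer statistics on a finite set. For statistics of range $O(N)$ on $e^{O(N)}$ states, the order is $N^{k^2/(k+1)}$. This lies strictly between the order $N^{k/2}$, which suffices for bounded parameters, and the flat histogram bound $N^k$. A finite mixture attains it, and in the worst case no procedure that treats the observable as a black box does better. For the Ising model over the whole plane of coupling and field, the worst case among graphs with $N$ vertices and degree at most 13 has order $N^{4/3}$. The extremal examples are specially built antiferromagnets at low temperature. The upper bound extends Andrews's theorem on lattice polytopes.

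*Key words and phrases.* Importance sampling, umbrella distribution, Shtarkov sum, lattice polytope, Macbeath region, Ising model.

## 1. Introduction.

Reweighting allows one simulation to serve for many values of the parameters of a model [Torrie and Valleau (1977), Ferrenberg and Swendsen (1988)]. Madras and Piccioni (1999) reduced its analysis to two questions about the sampling distribution $\nu$:

(i) How small is the constant $A$ in the covering condition

$$\mu_\theta(x)\le A\,\nu(x)\qquad\text{for all }x\text{ and }\theta\,?\tag{1.1}$$

(ii) How large is the spectral gap $\Delta$ of a reversible chain for $\nu$?

Their Proposition 2.1 bounds the asymptotic variance by $2A/\Delta$ times that of independent sampling from $\mu_\theta$. For (i), they observed that if $\nu$ is uniform over energy levels, then $A$ may be taken to be the number of levels. Here we determine how far this bound can be improved when several parameters vary at once, as they do in a phase diagram.

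A *model* is a finite set $\Omega$ with a map $H:\Omega\to\mathbb Z^k$. Its Gibbs distributions are

$$\mu_\theta(x)=\frac{e^{-\theta\cdot H(x)}}{Z(\theta)},\qquad\theta\in\mathbb R^k.\tag{1.2}$$

We always assume that the convex hull of $H(\Omega)$ has positive volume, so that no parameter is redundant. Let $A(H)$ be the least constant in (1.1) over all probability distributions $\nu$. Suppose that $H$ takes values in $\{0,\dots,L\}^k$ and that $\log|\Omega|\le q$. For $N$ spins with short-range interactions, both $L$ and $q$ are of order $N$.

The flat histogram gives $A(H)\le(L+1)^k$. One expects much less to suffice, since each $\mu_\theta$ should cover a window of side about $\sqrt N$ in the range of $H$. This suggests the order $N^{k/2}$, and earlier results point the same way. The quantity $\log A(H)$ is the minimax regret of universal coding [Shtarkov (1987)]. For $N$ independent observations and a compact parameter region it equals $\frac k2\log N+O(1)$ [Rissanen (1996)]; Grünwald and Harremoës (2009) discuss noncompact regions. For general models with $k=1$, the ensemble of Hesselbo and Stinchcombe (1995) gives $A(H)=O(q)$. Štefankovič, Vempala and Vigoda (2009) construct cooling schedules whose length is $\sqrt q$ up to logarithmic factors in $q$ and $L$.

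For every $k\ge2$ the expectation is false. We prove that, for $L\ge16k$ and $3k\log L\le q\le L^2$,

$$\max_{(\Omega,H)}A(H)\ \asymp\ L^{k(k-1)/(k+1)}\,q^{k/(k+1)},\tag{1.3}$$

with constants depending only on $k$. When $L=q=N$, this is $N^{k^2/(k+1)}$. Thus the best umbrella improves on the flat histogram bound, in the worst case, by a factor of order only $N^{k/(k+1)}$. When $q=L^2$, that bound is already of the right order.

Section 2 relates $A(H)$ to the number of evaluations of an unknown observable that an arbitrary procedure needs. Section 3 proves the upper bound in (1.3), using a uniform mixture of Gibbs distributions. The closest earlier result is the theorem of Andrews (1963) that a lattice polytope of volume $V>0$ has $O(V^{(k-1)/(k+1)})$ vertices. Pachter and Sturmfels (2004) use this bound to count the optimal configurations of a graphical model as its parameters vary. Our Theorem 3.1 takes entropy into account and contains Andrews's theorem as a special case. Macbeath regions, on which the proof rests, have been applied to polytope approximation by Arya, da Fonseca and Mount (2017). A related effect of boundary curvature appears in the metric entropy of convex functions [Gao and Wellner (2017)].

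Section 4 gives the matching example, obtained by rounding the energy of a system without interactions. Section 5 realizes it, for $k=2$, as an Ising antiferromagnet of bounded degree in a uniform field. Both examples use parameters that grow with $N$, as they must (see the remark after Lemma 3.1). Our upper bounds concern question (i) only. We make no claim about the cost of finding the mixture or sampling from it.

## 2. The covering constant.

From now on $k\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. Summing (1.1) over $x$, and conversely taking $\nu$ proportional to $\sup_\theta\mu_\theta$, gives Shtarkov's formula

$$A(H)=\sum_{x\in\Omega}\sup_\theta\mu_\theta(x).\tag{2.1}$$

Consider randomized procedures that know the model and have unlimited computing power. Such a procedure evaluates an unknown $f:\Omega\to[-1,1]$ at no more than $T$ adaptively chosen points, and then reports estimates $\hat f_\theta$ for all $\theta$. Let $T(\varepsilon)$ be the least $T$ for which some procedure satisfies

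$$P\{|\hat f_\theta-E_\theta f|\le\varepsilon\}\ge3/4\qquad\text{for every }f\text{ and }\theta.$$

This class includes reweighting along any Markov chain, reversible or not.

Call a model *$(m,p,s)$-separated* if there are parameters $\theta_1,\dots,\theta_m$ and disjoint sets $\Omega_1,\dots,\Omega_m$ such that, for each $i$, the map $H$ is constant on $\Omega_i$, $|\Omega_i|\ge s$ and $\mu_{\theta_i}(\Omega_i)\ge p$.

**PROPOSITION 2.1.** (i) *For $0<\varepsilon\le1$, we have $T(\varepsilon)\le\lceil32A(H)/\varepsilon^2\rceil$.*

(ii) *If the model is $(m,p,s)$-separated, then $A(H)\ge mp$, and*

$$T(\varepsilon)\ge\frac{mp^2}{64\,\varepsilon^2}\qquad\text{for }4/\sqrt s\le\varepsilon\le p/8.$$

**PROOF.** (i) Draw $T$ independent points from the optimal $\nu$ and put $w=\mu_\theta/\nu$. The error of the ratio estimator is the sample mean of $w(f-E_\theta f)$ divided by the sample mean of $w$. These have expectations $0$ and $1$, and variances at most $A(H)/T$. By Chebyshev's inequality, with probability at least $1-8A(H)/(T\varepsilon^2)$ the first is at most $\varepsilon/2$ in absolute value and the second is at least $1/2$.

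(ii) The first assertion follows from (2.1). For the second, put $\delta=4\varepsilon/p\le1/2$. Under $P_0$, let the values of $f$ be independent fair signs. Choose $i$ so that the $P_0$-expected number of evaluations in $\Omega_i$ is at most $T/m$. Under $P_1$, give the signs in $\Omega_i$ mean $\delta$ instead.

Suppose we observe the run of the procedure and all values of $f$ outside $\Omega_i$. By the chain rule, the relative entropy of this observation under $P_0$ with respect to $P_1$ is at most

$$-\frac{T}{2m}\log(1-\delta^2)\le\frac{T\delta^2}{m}.$$

Since $\mu_{\theta_i}$ is uniform on $\Omega_i$, the observation determines the average of $f$ over $\Omega_i$ to within $\varepsilon/p=\delta/4$, with probability at least $3/4$. That average differs from its expectation by $\delta/4$ or more with probability at most $16/(s\delta^2)\le1/16$. Comparing the estimate with $\delta/2$ therefore gives a test with both error probabilities at most $5/16$. So the total variation distance is at least $3/8$, and Pinsker's inequality gives $T\delta^2/m\ge1/4$. □

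## 3. Covering by mixtures.

We first solve a geometric problem and then apply the solution to the entropy function of a model. Put

$$\alpha=\frac{k-1}{k+1}.$$

Let $S$ be a concave function on a convex set $K$. Call a finite set $G\subset K$ *nearly flat* if

$$S\Big(\sum_{z\in G}p_zz\Big)\le\sum_{z\in G}p_zS(z)+1$$

for every probability vector $(p_z)$. Singletons are nearly flat, and the notion is affinely invariant. Our first lemma uses the approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975).

**LEMMA 3.1.** *Let $X\subset K$ be a finite set lying in a ball of radius $r$. Suppose that each $z\in X$ has a vector $\xi_z$ with $|\xi_z|\le b$ such that $\ell_z(x)=S(z)+\xi_z\cdot(x-z)$ majorizes $S$. Then $X$ splits into at most $C(1+rb)^{k/2}$ classes such that $\ell_z(z')\le S(z')+1$ whenever $z,z'$ are in the same class. Each class is nearly flat.*

**PROOF.** Rescaling space preserves $rb$, so assume $r=b$. The points $z-\xi_z$ lie in a ball of radius $2r$. Cut this ball into at most $C(1+r)^k$ pieces of diameter at most $2$, and classify $z$ by the piece containing $z-\xi_z$. For $z,z'$ in one class, the inequality $\ell_{z'}(z)\ge S(z)$ gives

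$$\ell_z(z')-S(z')\le(\xi_z-\xi_{z'})\cdot(z'-z)\le\tfrac14\big|(z'-\xi_{z'})-(z-\xi_z)\big|^2\le1.$$

The last assertion follows because $\ell_z$ is affine and majorizes $S$. □

**REMARK.** Apply the lemma to $X=H(\Omega)\subset\{0,\dots,L\}^k$ and $S(z)=\min_{|\theta|\le B}\{\log Z(\theta)+\theta\cdot z\}$, with $\xi_z$ a minimizer. If $H(x)$ is in the class of $z$, then $\sup_{|\theta|\le B}\mu_\theta(x)\le e\,\mu_{\xi_z}(x)$. Hence the subfamily $|\theta|\le B$ can be covered with $A\le C(1+BL)^{k/2}$.

Near the boundary of $K$ the slopes of $S$ are not controlled, and we must use the lattice. For a convex body $K$ of volume $V$ and $x\in K$, define

$$M_x=(K-x)\cap(x-K),\qquad u(x)=\operatorname{vol}M_x.$$

The set $x+M_x$ is the Macbeath region of $x$. Since $u(x)=(1_K*1_K)(2x)$, the function $u$ is continuous. We need four classical facts.

First, if $0\le\rho<1$ and $p\in x+\rho M_x$, then

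$$(1-\rho)M_x\subset M_p\subset(1+\rho)M_x.\tag{3.1}$$

The left inclusion follows from the convexity and symmetry of $M_x$. For the right one, write $p=x+\rho v$ with $v\in M_x$. If $w\in M_p$, then $x\pm w/(1+\rho)$ is a convex combination of $p\pm w$ and $x-v$, and so lies in $K$.

Second, for every $w>0$,

$$\operatorname{vol}\{x\in K:u(x)\le w\}\le CV^\alpha w^{1-\alpha}\tag{3.2}$$

[Bárány and Larman (1988)]. A proof is given in the Appendix.

Third, a convex body of volume $V$ that contains $k+1$ affinely independent integer points contains at most $k!V+k$ integer points [Blichfeldt (1921)]. Since such a body has $V\ge1/k!$, this number is at most $(k+1)!V$.

Fourth, the centroid $o$ of $K$ satisfies the Minkowski–Radon inclusion $o-K\subset k(K-o)$. Consequently

$$K-K\subset(k+1)M_o.\tag{3.3}$$

**THEOREM 3.1.** *Let $K\subset\mathbb R^k$ be a polytope with integer vertices and volume $V>0$. Let $q\ge1$, and let $S:K\to[0,q]$ be concave. Then $K\cap\mathbb Z^k$ is a union of at most $CV^\alpha q^{k/(k+1)}$ nearly flat sets.*

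**REMARK.** Take $S=0$ at the vertices and $S=2$ elsewhere. This function is concave, and no nearly flat set contains two vertices. We recover Andrews's theorem.

**PROOF OF THEOREM 3.1.** We argue by induction, assuming the theorem in every dimension $j$ with $2\le j<k$. Put $t=q^{k/2}$, so that the required bound is $Ct(V/t)^\alpha$. If $V\le(2k+2)^kt$, singletons suffice by Blichfeldt's inequality. Assume therefore that $V>(2k+2)^kt$.

*A net.* Choose a maximal set $\mathcal N\subset\{u\ge t\}$ for which the sets $y+\frac15M_y$, $y\in\mathcal N$, are disjoint. If $u(x)\ge t$, then $x+\frac15M_x$ meets one of these sets. Applying (3.1) at a common point, we find $y\in\mathcal N$ with

$$\tfrac23M_y\subset M_x\subset\tfrac32M_y,\qquad x\in y+\tfrac12M_y.\tag{3.4}$$

The set $y+\frac15M_y$ has volume $5^{-k}u(y)$, and $u\le(6/5)^ku(y)$ on it. Hence (3.2) gives

$$\#\{y\in\mathcal N:2^it\le u(y)<2^{i+1}t\}\le C\big(V/(2^it)\big)^\alpha,\qquad i\ge0.\tag{3.5}$$

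*Assigning integer points to the net.* For $x$ in the interior of $K$, let $\lambda(x)$ be the least $\lambda$ such that $\lambda M_x$ contains $k$ linearly independent integer vectors. By (3.1), this function is continuous. Put $X_y=K\cap\mathbb Z^k\cap(y+2M_y)$. We claim that each $z\in K\cap\mathbb Z^k$ satisfies one of the following for some $y\in\mathcal N$:

(a) $z\in y+\frac12M_y$;

(b) $z\in X_y$, $\lambda(y)\le6k$ and $u(y)\le(3/2)^kt$;

(c) $z\in X_y$ and $4<\lambda(y)\le6k$.

If $u(z)\ge t$, then (a) follows from (3.4). Otherwise consider $x_s=(1-s)z+so$ for $0<s\le1/2$. We have $z\in x_s+M_{x_s}$, because $2x_s-z\in K$. By (3.3),

$$M_{x_{1/2}}\supset\tfrac12M_o\supset(2k+2)^{-1}(K-K).$$

Thus $u(x_{1/2})>t$ and $\lambda(x_{1/2})\le2k+2\le4k$. The continuous function $\min\{u(x_s)/t,\ 4k/\lambda(x_s)\}$ is therefore at least $1$ at $s=1/2$, and it is less than $1$ for small $s$. So some $x=x_s$ has $u(x)\ge t$ and $\lambda(x)\le4k$, with equality in at least one of the two.

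Take $y$ as in (3.4). Then $z\in y+2M_y$ and $\lambda(y)\le6k$. If $u(x)=t$, we have (b). If $\lambda(x)=4k$, then $\lambda(y)\ge8k/3>4$ and we have (c). The claim follows.

*The cost of one net point.* Put $\alpha'=(k-2)/k$. We show that the points assigned to $y$ are covered by at most

$$Ct\,(u(y)/t)^{\alpha'}\tag{3.6}$$

nearly flat sets. Recall that $u(y)\ge t$.

For (a), John's theorem provides coordinates in which $U\subset M_y\subset\sqrt k\,U$, where $U$ is the unit ball. Each point $z$ in question has $z+\frac12U\subset K$, so $S$ has a supergradient at $z$ of length at most $2q$. Lemma 3.1 gives $Ct$ sets.

For (b) and (c), fix linearly independent integer vectors $e_1,\dots,e_k\in6kM_y$. In case (b), the body $y+(6k+2)M_y$ contains $X_y$ and the points $z,z+e_1,\dots,z+e_k$. Blichfeldt's inequality gives $|X_y|\le Ct$, and we use singletons.

In case (c), differences of points of $X_y$ lie in $4M_y$. Hence the convex hull $F$ of $X_y$ has dimension $j<k$. If $j=0$, one set suffices. If $j=1$, then $S$ is unimodal on $F$, so $F$ splits into at most $2(q+1)\le4t$ intervals on which $\lfloor S\rfloor$ is constant. The integer points of each interval form a nearly flat set.

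If $j\ge2$, identify the integer points of the affine hull of $F$ with $\mathbb Z^j$, and let $W$ be the volume of $F$ in these coordinates. Choose $k-j$ of the $e_i$ that span a complement to the directions of $F$. The Minkowski sum of $F$ and the corresponding segments $[0,e_i]$ has volume equal to $W$ times a positive integer. It lies in $y+(2+6k^2)M_y$, so $W\le Cu(y)$. With $\alpha_j=(j-1)/(j+1)\le\alpha'$, the induction hypothesis covers $X_y$ by at most

$$CW^{\alpha_j}(q^{j/2})^{1-\alpha_j}\le Ct\,(u(y)/t)^{\alpha_j}$$

sets. This proves (3.6).

*Summation.* Since $\alpha'<\alpha$, (3.5) and (3.6) bound the total number of sets by

$$Ct(V/t)^\alpha\sum_{i\ge0}2^{-i(\alpha-\alpha')}\le Ct(V/t)^\alpha.\qquad\square$$

**THEOREM 3.2.** *Suppose that the convex hull of $H(\Omega)$ has volume $V>0$ and that $q\ge\max\{1,\log|\Omega|\}$. There are parameters $\theta_1,\dots,\theta_D$, with*

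$$D\le CV^{(k-1)/(k+1)}q^{k/(k+1)},$$

*such that $\nu=D^{-1}\sum_i\mu_{\theta_i}$ satisfies $\mu_\theta\le3D\nu$ for every $\theta\in\mathbb R^k$. In particular, $A(H)\le3D$.*

**PROOF.** On the convex hull $K$, define the concave function

$$S(z)=\inf_\theta\{\log Z(\theta)+\theta\cdot z\}.$$

Then $\sup_\theta\mu_\theta(x)=e^{-S(H(x))}$. So $S\ge0$ on $H(\Omega)$, and hence on $K$. The choice $\theta=0$ shows that $S\le q$.

Let $G$ be nearly flat. The expression $\sum_{z\in G}p_z\{\log Z(\theta)+\theta\cdot z-S(z)\}$ is continuous, convex in $\theta$, and affine in $p$, which ranges over a compact simplex. By the minimax theorem,

$$\inf_\theta\max_{z\in G}\{\log Z(\theta)+\theta\cdot z-S(z)\}=\sup_p\Big\{S\Big(\sum p_zz\Big)-\sum p_zS(z)\Big\}\le1.$$

Since $1<\log3$, some $\theta_G$ satisfies $3\mu_{\theta_G}(x)\ge\sup_\theta\mu_\theta(x)$ whenever $H(x)\in G$. Take one such parameter for each set supplied by Theorem 3.1. □

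As $V\le L^k$, this proves the upper bound in (1.3).

## 4. Example 1. A rounded energy.

Fix integers $R,n\ge8$ and $1\le g\le R$. Let $\Lambda=\{0,\dots,R-1\}^{k-1}$ and $\Omega=\Lambda\times\{0,1\}^n$. For a state $(a,y)$, write $Y=\sum_iy_i$. Given shifts $v\in\Lambda$ and $v_0\in\{0,\dots,R-1\}$, define

$$\Phi(a,Y)=|a|^2+v\cdot a+v_0+gY,\qquad H(a,y)=\big(a,\ \lceil\Phi(a,Y)/R\rceil\big).\tag{4.1}$$

The last coordinate is the rounded energy of $k-1$ oscillators and $n$ two-level systems. The values of $H$ lie in a thin layer above a paraboloid, and the entropy of all $n$ two-level systems is available above each of its points.

The last coordinate is not an affine function of $a$. Indeed, the second difference of $\Phi/R$ in a coordinate direction, with step $\lfloor(R-1)/2\rfloor$, is at least $2$, and rounding changes it by less than $2$. So the convex hull of $H(\Omega)$ has positive volume. If $gn\le R^2$, then $H$ takes values in $\{0,\dots,2kR\}^k$.

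Let $r=R\lceil\Phi/R\rceil-\Phi\in\{0,\dots,R-1\}$ be the remainder. A *target* is a pair $\tau=(a_0,Y_0)$, where $a_0\in\Lambda$ and $Y_0$ is an integer in $[n/8,n/4]$. For a target, put

$$b=\log\Big(\frac n{Y_0}-1\Big)\in[1,2],\qquad\theta_\tau=\frac bg\,(-2a_0-v,\ R),\qquad\Omega_\tau=\{a=a_0,\ Y=Y_0\}.$$

The sets $\Omega_\tau$ are disjoint, $H$ is constant on each, and $|\Omega_\tau|=\binom n{Y_0}\ge2^{n/4}$.

Up to an additive constant, $\theta_\tau\cdot H$ equals $bY+b(|a-a_0|^2+r)/g$. Let $\pi$ be the binomial mass function with parameters $n$ and $Y_0/n$. It is unimodal with mode $Y_0$, and $\pi(Y_0)\asymp n^{-1/2}$. Then

$$\mu_{\theta_\tau}(\Omega_\tau)=\frac{\pi(Y_0)e^{-br(\tau)/g}}{\Sigma_\tau},\qquad\Sigma_\tau=\sum_{a,Y}\pi(Y)\,e^{-b(|a-a_0|^2+r(a,Y))/g}.\tag{4.2}$$

We need many targets whose own remainder is small while those of their neighbors are not. Random shifts provide them.

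**LEMMA 4.1.** *For some choice of $v$ and $v_0$, at least $R^{k-2}ng/32$ targets satisfy*

$$r(\tau)<g\quad\text{and}\quad\Sigma_\tau\le C\big(n^{-1/2}+g^{(k+1)/2}/R\big).\tag{4.3}$$

**PROOF.** Choose $v$ and $v_0$ independently and uniformly, and fix $\tau$. Then $r(\tau)$ is uniform and independent of $v$. In bounding $\Sigma_\tau$ from above, we may replace $b$ by $1$ in the exponent.

Consider first the terms with $a\ne a_0$. Modulo $R$, the product $v\cdot(a-a_0)$ is uniform on the multiples of $d$, the greatest common divisor of $R$ and the coordinates of $a-a_0$. Note that $d\le|a-a_0|$. Given $r(\tau)$, the remainder $r(a,Y)$ is thus uniform on a residue class modulo $d$ in $\{0,\dots,R-1\}$. Therefore

$$E\big[e^{-r(a,Y)/g}\mid r(\tau)\big]\le\frac dR\sum_{i\ge0}e^{-id/g}\le\frac{|a-a_0|+g}R.$$

The conditional expectation of the sum of these terms is at most

$$R^{-1}\sum_{w\in\mathbb Z^{k-1}}(|w|+g)e^{-|w|^2/g}\le Cg^{(k+1)/2}/R.$$

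For the terms with $a=a_0$, divide the integers into blocks of length $l=\lfloor R/g\rfloor$, one of which starts at $Y_0$. As $Y$ runs through a block, the values $r(a_0,Y)$ differ pairwise by at least $g$. So the sum of $e^{-r/g}$ over a block is less than $2$. Except for the block starting at $Y_0$ and its left neighbor, the maximum of $\pi$ on a block is at most its average on the adjacent block nearer to $Y_0$. These terms therefore contribute at most

$$2\big(2\pi(Y_0)+1/l\big)\le C\big(n^{-1/2}+g/R\big).$$

By Markov's inequality, applied conditionally on $r(\tau)$, (4.3) holds with probability at least $g/(2R)$. There are at least $R^{k-1}n/16$ targets, and the lemma follows by averaging. □

**THEOREM 4.1.** *Let $L\ge16k$ and $3k\log L\le q\le L^2$, and put*

$$\Psi=L^{k(k-1)/(k+1)}q^{k/(k+1)}.$$

*There is a $(c\Psi,c,e^{cq})$-separated model with $H(\Omega)\subset\{0,\dots,L\}^k$ and $\log|\Omega|\le q$. For this model, $A(H)\asymp\Psi$, and $T(\varepsilon)\asymp\Psi/\varepsilon^2$ whenever $4e^{-cq/2}\le\varepsilon\le c/8$.*

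**PROOF.** Take

$$R=\lfloor L/(2k)\rfloor,\qquad n=\min\{\lfloor q/2\rfloor,R^2\},\qquad g=\big\lfloor(R/\sqrt n)^{2/(k+1)}\big\rfloor.$$

Then $R,n\ge8$, $R\asymp L$, $n\asymp q$ and $1\le g\le R/\sqrt n$. In particular $gn\le R^2$, so $H$ has the required range. Also $\log|\Omega|\le(k-1)\log L+n\le q$.

Since $g^{(k+1)/2}/R\le n^{-1/2}$, every target satisfying (4.3) has $\mu_{\theta_\tau}(\Omega_\tau)\ge c$ by (4.2). The number of such targets is at least

$$R^{k-2}ng/32\ge cR^{k(k-1)/(k+1)}n^{k/(k+1)}\ge c\Psi.$$

This proves separation. The remaining assertions follow from Proposition 2.1 and Theorem 3.2. □

**REMARK.** The order $N^{k/2}$ fails however slowly the parameter region grows. Take $n=R$ and any integer $g$ with $R^{1/(k+1)}\le g\le R$, and put $B=R/g$. Then $|\theta_\tau|\le CB$, while (4.2) and Lemma 4.1 give

$$\sum_\tau\mu_{\theta_\tau}(\Omega_\tau)\ge cR^{k/2}B^{(k-1)/2}.$$

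Any covering constant for the subfamily $|\theta|\le CB$ is at least this large.

## 5. Example 2. The Ising antiferromagnet.

Let $G$ be a simple graph with $N$ vertices. For $\sigma\in\{-1,+1\}^N$, let $H_1^G(\sigma)$ count the positive spins, and let $H_2^G(\sigma)$ count the edges whose ends agree. Then (1.2) is the Ising model with a uniform field and a uniform coupling. It is antiferromagnetic when $\theta_2>0$.

**THEOREM 5.1.** (i) *If $G$ has $m\ge1$ edges, then $A(H^G)\le CNm^{1/3}$.*

(ii) *For all large $N$ there is a graph with $N$ vertices and maximum degree at most $13$ whose Ising model is $(cN^{4/3},c,e^{cN})$-separated, using antiferromagnetic parameters only. For this graph, $A(H^G)\asymp N^{4/3}$, and $T(\varepsilon)\asymp N^{4/3}/\varepsilon^2$ whenever $4e^{-cN/2}\le\varepsilon\le c/8$.*

We shall make the graph compute (4.1). Encoding a computation in low-energy spin configurations is a standard device [see De las Cuevas and Cubitt (2016)]. So is degree reduction by expanders [Papadimitriou and Yannakakis (1991)]. To keep the graph of linear size, we penalize each gate in proportion to the error that its failure can cause.

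**PROOF.** For (i), the values of $H^G$ include $(0,m)$, $(N,m)$ and a point with smaller second coordinate. Their convex hull thus has area in $(0,Nm]$, and Theorem 3.2 applies with $q=N$.

For (ii), use Example 1 with $k=2$, $n=R=2^J$ and $g=2^{J/3}$, where $J$ is a large multiple of $3$. Fix the shifts given by Lemma 4.1. At least $cR^{4/3}$ targets satisfy (4.3), and each has $\mu_{\theta_\tau}(\Omega_\tau)\ge c$. For such a target, write $\theta_\tau=(-h,\beta)$. Then

$$\beta\ge R^{2/3},\qquad0\le h\le3\beta.\tag{5.1}$$

*A circuit.* The input bits are $y_1,\dots,y_R$ and the binary digits $s_0,\dots,s_{J-1}$ of $a$. A gate $\gamma$ takes three earlier bits or constants $x,x',x''\in\{0,1\}$ and introduces two new bits $t,w$. Its *defect* is

$$e_\gamma=x+x'+x''-t-2w.$$

Exactly one of the four values of $(t,w)$ makes the defect zero.

For each ordered pair $(i,i')$, use a gate with inputs $s_i,s_{i'},0$, and give it the place value $P_\gamma=2^{i+i'}$. Its output satisfies $|w-s_is_{i'}|\le|e_\gamma|$. Substituting these outputs in $a^2$, expand $\Phi+R-1$ as a sum of terms, each equal to some $2^j$ times a bit or the constant $1$. Put each such entry in column $j$, and let $n_j$ count the entries there. The $R$ bits $y_i$ go in column $J/3$. Apart from them, column $j$ has at most $2(2J-j)+1$ entries if $j\le2J$, and none otherwise. Also $\sum_j2^jn_j\le4R^2$.

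Now add the columns in increasing order. While column $j$ has more than one entry, remove three entries, or the last two padded with $0$, and feed them to a gate of place value $2^j$. Put its output $t$ in column $j$ and its output $w$ in column $j+1$. The number $m_j$ of gates used in column $j$ satisfies $2m_j\le n_j+m_{j-1}$. Hence

$$\sum_jm_j\le\sum_jn_j\le CR,\qquad2^{j+1}m_j\le\sum_{i\le j}2^in_i.$$

In particular $m_j=0$ for $j\ge2J+2$, and

$$\sum_\gamma P_\gamma\le R^2+\sum_i(2J+2-i)2^in_i\le CR^2.\tag{5.2}$$

Let $z_j$ be the final entry in column $j$, or $0$ if there is none. For any assignment of all the bits,

$$\Big|\sum_j2^jz_j-(\Phi+R-1)\Big|\le\sum_\gamma P_\gamma|e_\gamma|.$$

Define a quadratic polynomial in the vector $x$ of all bits by

$$Q(x)=\sum_{j\ge J}2^{j-J}z_j+\sum_\gamma\big(1+\lceil P_\gamma/R\rceil\big)e_\gamma^2.$$

If all defects vanish, then $Q=\lceil\Phi/R\rceil$. In general, since $\sum_{j<J}2^jz_j\le R-1$,

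$$Q(x)\ge\Phi/R+\#\{\gamma:e_\gamma\ne0\}.\tag{5.3}$$

The coefficients of $Q$ are integers, and by (5.2) their absolute values sum to at most $CR$.

For given inputs and a given set of $d$ defective gates, there are $3^d$ assignments. So (5.3) yields

$$\sum_xe^{ha-\beta Q(x)}\le Z(\theta_\tau)+\big[(1+3e^{-\beta})^{CR}-1\big]\sum_{a,y}e^{ha-\beta\Phi/R},$$

where $Z$ is the partition function of Example 1. The computation leading to (4.2) shows that the last sum is at most $RZ(\theta_\tau)/\Sigma_\tau$. Moreover $\Sigma_\tau\ge e^{-2}\pi(Y_0)\ge cR^{-1/2}$. By (5.1), for large $R$,

$$\sum_xe^{ha-\beta Q(x)}\le2Z(\theta_\tau).\tag{5.4}$$

*The graph.* Introduce a reference bit $x_*=0$, and write indicators in brackets. We have

$$x_i^2=x_i=[x_i\ne x_*],\qquad2x_ix_j=x_i+x_j-[x_i\ne x_j],\qquad-[x_i\ne x_j]=[x_i=x_j]-1.$$

Thus $2Q$ is a constant plus a sum of at most $CR$ terms of the form $[x_i=x_j]$ or $[x_i\ne x_j]$, with $i\ne j$.

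Represent each bit, including $x_*$, by a *cloud*: a simple $12$-regular bipartite graph whose second largest eigenvalue is at most $2\sqrt{11}$. Such graphs exist with $12\cdot2^i$ vertices on each side for every $i\ge0$ [Marcus, Spielman and Srivastava (2015)]. By the spectral bound on cuts, a set of $u$ vertices comprising at most half of a cloud has at least $(6-\sqrt{11})u\ge\frac52u$ boundary edges.

For each term $[x_i=x_j]$, join the left sides of clouds $i$ and $j$ by an edge. For each term $[x_i\ne x_j]$, join the left side of one to the right side of the other. Attach $12\cdot2^i$ leaves to the left side of the cloud of $s_i$, and $12(R-1)$ leaves to the right side of the cloud of $x_*$. Choose the smallest clouds for which each cloud vertex can receive at most one of these edges. The resulting graph does not depend on $\tau$. It has degree at most $13$ and $N'\le C_0R$ vertices, for an absolute constant $C_0$.

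Given signs $\eta=(\eta_i)$, one for each cloud, define $\sigma^\eta$ as follows. It equals $\eta_i$ on the left side of cloud $i$ and $-\eta_i$ on the right side, and each leaf disagrees with its neighbor. Put $x_i=[\eta_i\ne\eta_*]$. Then

$$H_1^G(\sigma^\eta)=N'/2+12a\eta_*,\qquad H_2^G(\sigma^\eta)=2Q(x)+\text{constant}.$$

Use the parameter $(-h/12,\ \beta/2)$. After all Boltzmann weights are divided by a common factor, the weight of $\sigma^\eta$ is $e^{ha\eta_*-\beta Q(x)}$.

*The remaining configurations.* Given any $\sigma$, choose $\eta$ so that $\sigma$ differs from $\sigma^\eta$ on at most half of each cloud. Let $u$ count the cloud vertices where they differ. Let $l$ count the leaves that agree with their neighbors in $\sigma$. In passing from $\sigma^\eta$ to $\sigma$, at least $\frac52u$ cloud edges and exactly $l$ leaf edges come to agree. At most $u$ edges between clouds cease to agree, and at most $2u+l$ spins change. By (5.1), the logarithm of the weight changes by at most

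$$\frac\beta4(2u+l)-\frac\beta2\Big(\frac32u+l\Big)=-\frac\beta4(u+l).$$

The configuration $\sigma$ is determined by $\eta$ and the two sets counted by $u$ and $l$. Each $x$ comes from two choices of $\eta$, and $ha\ge0$. So, by (5.4), the total weight for large $R$ is at most

$$(1+e^{-\beta/4})^{N'}\cdot2\sum_xe^{ha-\beta Q(x)}\le8Z(\theta_\tau).$$

Now consider the configurations $\sigma^\eta$ with $\eta_*=1$, no defects, and inputs in $\Omega_\tau$. Their total weight is $Z(\theta_\tau)\mu_{\theta_\tau}(\Omega_\tau)$, so their probability is at least $c$. There are at least $2^{R/4}$ of them, and $H^G$ is constant on them. Different targets give disjoint sets.

Finally, given $N$, take the largest admissible $R$ with $C_0R\le N$. Pad the graph with disjoint edges and at most one isolated vertex. With probability at least $1/4$, independently of the rest, every added edge disagrees and the isolated spin is positive. Imposing this event preserves separation, with smaller constants. Proposition 2.1 and part (i) complete the proof. □

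## APPENDIX

For completeness we prove (3.2), by the rolling ball argument used by Schütt and Werner (1990).

**PROOF OF (3.2).** The inequality is affinely invariant. By John's theorem we may assume $U\subset K\subset kU$, where $U$ is the unit ball. For $p\in\partial K$, let $\rho(p)$ be the largest radius, at most $1$, of a ball that contains $p$ and lies in $K$. Write $\mathcal H$ for surface measure.

For $0<r<1$, the convex set $K_r=\{x:x+rU\subset K\}$ contains $(1-r)K$. Each $x\in\partial K_r$ is at distance $r$ from some $p\in\partial K$. For this $p$ we have $\rho(p)\ge r$, and $x$ is the point of $K_r$ nearest to $p$. The nearest point map is $1$-Lipschitz, and surface area is monotone on convex bodies. Therefore

$$\mathcal H\{\rho\ge r\}\ge\mathcal H(\partial K_r)\ge(1-r)^{k-1}\mathcal H(\partial K).$$

It follows that $\mathcal H\{\rho<r\}\le Cr$. Since $\alpha<1$, we get $\int_{\partial K}\rho^{-\alpha}\,d\mathcal H\le C$.

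Let $x=(1-s)p$ with $0<s<1$, and write $\rho=\rho(p)$. The convex combination of the ball at $p$ and $U$, with weights $1-s$ and $s$, is a ball in $K$ of radius $(1-s)\rho+s$. The point $x$ lies at depth $s$ in this ball. So $M_x$ contains a centered segment of half-length $s$ and an orthogonal $(k-1)$-dimensional ball of radius $\sqrt{s\rho}$. Hence

$$u(x)\ge cs^{(k+1)/2}\rho^{(k-1)/2}.$$

Thus $u(x)\le w$ forces $s\le Cw^{1-\alpha}\rho^{-\alpha}$. In the coordinates $(s,p)$, the volume element is at most $k\,ds\,d\mathcal H(p)$. Integration gives the bound $Cw^{1-\alpha}$, and $V\ge\operatorname{vol}U$. □

## REFERENCES

ANDREWS, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* **106** 270–279.

ARYA, S., DA FONSECA, G. D. and MOUNT, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58** 849–870.

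BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

BLICHFELDT, H. F. (1921). Notes on geometry of numbers. *Bull. Amer. Math. Soc.* **27** 150–153.

BRONSHTEIN, E. M. and IVANOV, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* **16** 852–853.

DE LAS CUEVAS, G. and CUBITT, T. S. (2016). Simple universal models capture all classical spin physics. *Science* **351** 1180–1183.

DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

FERRENBERG, A. M. and SWENDSEN, R. H. (1988). New Monte Carlo technique for studying phase transitions. *Phys. Rev. Lett.* **61** 2635–2638.

GAO, F. and WELLNER, J. A. (2017). Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.* **46** 565–592.

GRÜNWALD, P. and HARREMOËS, P. (2009). Regret and Jeffreys integrals in exp. families. arXiv:0903.5399.

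HESSELBO, B. and STINCHCOMBE, R. B. (1995). Monte Carlo simulation and global optimization without parameters. *Phys. Rev. Lett.* **74** 2151–2155.

MADRAS, N. and PICCIONI, M. (1999). Importance sampling for families of distributions. *Ann. Appl. Probab.* **9** 1202–1225.

MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.* **182** 307–325.

PACHTER, L. and STURMFELS, B. (2004). Parametric inference for biological sequence analysis. *Proc. Natl. Acad. Sci. USA* **101** 16138–16143.

PAPADIMITRIOU, C. H. and YANNAKAKIS, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43** 425–440.

RISSANEN, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* **42** 40–47.

SCHÜTT, C. and WERNER, E. (1990). The convex floating body. *Math. Scand.* **66** 275–290.

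SHTARKOV, YU. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23** 175–186.

ŠTEFANKOVIČ, D., VEMPALA, S. and VIGODA, E. (2009). Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM* **56** Article 18.

TORRIE, G. M. and VALLEAU, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free energy estimation: Umbrella sampling. *J. Comput. Phys.* **23** 187–199.
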